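# A short proof of the optimality of the empirical star algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of Audibert's theorem that the empirical star algorithm is deviation optimal for model selection aggregation, in least squares regression with bounded outputs and finitely many bounded reference functions. The proof uses one exponential moment bound and the parallelogram identity. It is self-contained, has no case analysis, and lowers the constant from 200 to 160.

**Contents**

1. Context
2. The empirical star algorithm
3. The main result
4. An intermediate result on risk increments along a segment
5. Proof of the main result
6. Extensions

## 1. Context

Let $Z_1=(X_1,Y_1),\dots,Z_n=(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with unknown law $P$ on $\mathcal X\times\mathbb R$, where $\mathcal X$ is a measurable space and $\mathbb EY^2<\infty$. For a function $W$ on $\mathcal X\times\mathbb R$, write

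$$PW=\int W\,dP,\qquad P_nW=\frac1n\sum_{i=1}^nW(Z_i).$$

We regard $Y$, and every function on $\mathcal X$, as a function on $\mathcal X\times\mathbb R$. The risk and the empirical risk of a bounded measurable $g:\mathcal X\to\mathbb R$ are then

$$R(g)=P(Y-g)^2,\qquad r(g)=P_n(Y-g)^2.$$

Fix $d\ge2$ bounded measurable reference functions $g_1,\dots,g_d$, and let $g^*_{\mathbf{MS}}$ be one of smallest risk. Model selection aggregation asks for an estimator $\hat g$ which, for every $\varepsilon\in(0,1)$, satisfies

$$R(\hat g)-R(g^*_{\mathbf{MS}})\le C\,\frac{\log(d\varepsilon^{-1})}{n}\tag{1.1}$$

with probability at least $1-\varepsilon$.

## 2. The empirical star algorithm

Write $[u,v]=\{u+t(v-u):0\le t\le1\}$ for the segment joining two functions. The algorithm, introduced by Audibert [1], minimizes the empirical risk twice. It first selects

$$\hat g^{(\mathrm{erm})}\in\operatorname*{argmin}_{g\in\{g_1,\dots,g_d\}}r(g),$$

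and then returns

$$\hat g^{(\mathrm{star})}\in\operatorname*{argmin}_{g\in\mathcal S}r(g),\qquad\text{where }\ \mathcal S=\bigcup_{k=1}^d\,[\hat g^{(\mathrm{erm})},g_k].$$

Ties may be broken in any way.

## 3. The main result

**Theorem 1.** *Suppose that $|Y|\le1$ almost surely and that $g_1,\dots,g_d$ take their values in $[-1,1]$. For every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*

$$R(\hat g^{(\mathrm{star})})-R(g^*_{\mathbf{MS}})\le\frac{160\log[2d(d-1)\varepsilon^{-1}]}{n}.$$

This contains [2, Theorem 1], which has the same assumptions and the bound $200\log[3d(d-1)\varepsilon^{-1}]/n$. Since $2d(d-1)\le d^3$, it gives (1.1) with $C=480$.

The proof in [2] compares the empirical and true risk minimizers on every segment, then separates two cases and solves a system of inequalities. Liang, Rakhlin and Sridharan [5] found another route, through the deterministic inequality

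$$r(g^*_{\mathbf{MS}})-r(\hat g^{(\mathrm{star})})\ge c\,P_n(\hat g^{(\mathrm{star})}-g^*_{\mathbf{MS}})^2,$$

whose right-hand side offsets the fluctuations of the empirical risk. They proved it with $c=1/18$. Vijaykumar [7] obtained $c=1/9$ by joining the two functions with at most three segments. For finite classes, the risk bounds of both papers have an extra term $(\log n)/n$. Kanade, Rebeschini and Vaškevičius [3] removed this term and recovered (1.1) within a general theory. Their argument passes through offset Rademacher processes, an exponential Efron–Stein inequality, and a complexity bound for sparse linear classes.

The proof below borrows three ideas. The empirical quadratic offset comes from [5]. The gain in risk at a midpoint is used in [6, Lemma 2.1], which builds on [4], and in the midpoint estimator of [3]. Controlling a whole segment with a few Bernstein bounds is already done in [2].

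The simplification is to apply the deviation bound separately to the two legs of the path

$$g^*_{\mathbf{MS}}\ \longrightarrow\ \hat g^{(\mathrm{erm})}\ \longrightarrow\ \hat g^{(\mathrm{star})}.$$

Each leg starts at a reference function and points towards another one. At position $t$ on such a segment, the increment of the loss, offset included, is $t$ times an affine function of $t$. It is therefore enough to control that affine function at $t=0$ and $t=1$.

## 4. An intermediate result on risk increments along a segment

**Theorem 2.** *Suppose that $|Y|\le1$ almost surely. Fix measurable functions $u,v:\mathcal X\to[-1,1]$ and a number $L>0$. With probability at least $1-2e^{-nL}$, every $g\in[u,v]$ satisfies*

$$R(g)-R(u)\le r(g)-r(u)+\tfrac16P_n(g-u)^2+80L.\tag{4.1}$$

*Proof.* Put $D=P(v-u)^2$ and, for $t\in[0,1]$,

$$W_t=2(v-u)\Big[u+\tfrac{7t}{12}(v-u)-Y\Big].$$

For $g=u+t(v-u)$, expanding the squares gives

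$$tW_t=(Y-g)^2-(Y-u)^2+\tfrac16(g-u)^2.$$

Hence (4.1) is equivalent to

$$t\,(P-P_n)W_t\le\tfrac16t^2D+80L.\tag{4.2}$$

We first fix $t$ and follow the usual proof of Bernstein's inequality. The function $u+\frac{7t}{12}(v-u)$ belongs to $[u,v]$, so $|W_t|\le4|v-u|\le8$ almost surely. For $|x|\le1$, the exponential series gives $e^x\le1+x+(e-2)x^2\le1+x+\frac34x^2$. Thus, for $0<\lambda\le1/8$,

$$Pe^{-\lambda W_t}\le1-\lambda PW_t+12\lambda^2D\le\exp\big(-\lambda PW_t+12\lambda^2D\big).\tag{4.3}$$

By independence, $\mathbb E\exp\big(n\lambda(P-P_n)W_t\big)\le\exp(12n\lambda^2D)$. Choose $1/\lambda=8+\sqrt{12D/L}$. By Markov's inequality, with probability at least $1-e^{-nL}$,

$$(P-P_n)W_t\le12\lambda D+\frac L\lambda\le2\sqrt{12DL}+8L.\tag{4.4}$$

With probability at least $1-2e^{-nL}$, (4.4) holds at both $t=0$ and $t=1$. Its left-hand side is affine in $t$, so on this event it holds for all $t\in[0,1]$. Multiplying by $t$ and using

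$$2t\sqrt{12DL}\le\tfrac16t^2D+72L$$

gives (4.2). $\square$

## 5. Proof of the main result

Abbreviate $g^*=g^*_{\mathbf{MS}}$, $\tilde g=\hat g^{(\mathrm{erm})}$ and $\hat g=\hat g^{(\mathrm{star})}$, and let $L=\log[2d(d-1)\varepsilon^{-1}]/n$.

Apply Theorem 2 to the $d(d-1)$ ordered pairs $(u,v)=(g_j,g_k)$ with $j\ne k$. By a union bound, with probability at least $1-\varepsilon$, (4.1) holds with $u=g_j$ for all $j,k$ and all $g\in[g_j,g_k]$ (it is trivial when $j=k$). On this event we may take $(u,g)=(g^*,\tilde g)$ and $(u,g)=(\tilde g,\hat g)$. The sum of the two inequalities is

$$R(\hat g)-R(g^*)\le r(\hat g)-r(g^*)+\tfrac16\Big[P_n(g^*-\tilde g)^2+P_n(\hat g-\tilde g)^2\Big]+160L.\tag{5.1}$$

For any $g\in\mathcal S$, the midpoint $(g+\tilde g)/2$ also lies in $\mathcal S$, so its empirical risk is at least $r(\hat g)$. Moreover, $r(\tilde g)\le r(g^*)$. The parallelogram identity therefore gives

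$$P_n(g-\tilde g)^2=2r(g)+2r(\tilde g)-4r\Big(\frac{g+\tilde g}2\Big)\le2r(g)+2r(g^*)-4r(\hat g).$$

Taking $g=g^*$ and $g=\hat g$ and adding, we find that the bracket in (5.1) is at most $6[r(g^*)-r(\hat g)]$. The empirical risks cancel, and $R(\hat g)-R(g^*)\le160L$. $\square$

## 6. Extensions

The last section of [2] states without proof that the theorem extends to noise with an exponential moment. The argument above gives this extension with an explicit constant.

**Theorem 3.** *Let $\eta(x)=\mathbb E(Y\mid X=x)$, and let $a,M,B>0$. Suppose that $\mathbb E\big(e^{a|Y-\eta(X)|}\mid X\big)\le M$ almost surely, and that any two of the functions $g_1,\dots,g_d,\eta$ differ by at most $B$ in supremum norm. Then the conclusion of Theorem 1 holds with $160$ replaced by $96Me^{aB}/a^2+8B/a$.*

*Proof.* Boundedness by 1 was used only to obtain (4.3). Let $u,v$ be reference functions and put $T=B+|Y-\eta|$. Then $|W_t|\le2|v-u|T$, so $\lambda|W_t|\le aT/2$ whenever $0<\lambda\le a/(4B)$. The inequalities $e^x\le1+x+\frac{x^2}2e^{|x|}$ and $(aT/2)^2\le e^{aT/2}$ give

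$$e^{-\lambda W_t}\le1-\lambda W_t+\frac{8\lambda^2}{a^2}(v-u)^2e^{aT}.$$

Integrating, first conditionally on $X$, yields (4.3) with $K=8Me^{aB}/a^2$ in place of $12$. With the choice $1/\lambda=4B/a+\sqrt{KD/L}$, the rest of the proof of Theorem 2 gives (4.1) with $6K+4B/a$ in place of $80$. Section 5 applies unchanged and doubles this constant. $\square$

The same section of [2] also mentions other strongly convex losses. We do not treat them here, since the affine dependence of $W_t$ on $t$ relies on the loss being quadratic. See [3] for Lipschitz, strongly convex losses.
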